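# The Exact Global Guarantee for Separable Nonconvex Penalties, Attained by an Accelerated Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=f+g$, where the curvature of $f$ lies between $\mu$ and $L$, and $g(x)=\sum_{i=1}^n\varphi(x_i)$ has blocks of fixed dimension. The penalty $\varphi$ is any proper, lower semicontinuous function bounded below. We determine the best worst-case guarantee on $F$ that is possible with subexponentially many queries to $f$. Against a comparison point $u$, it is $f(u)+n\rho(\pi_u)$, where $\pi_u$ is the empirical distribution of the blocks of $u$ and $\rho$ is an explicit supremum over martingales. A monotone accelerated proximal gradient method that is given $\pi_u$ reaches this level at rate $O(1/k^2)$. For real-valued $\varphi$, a number of gradients independent of $n$ reaches it within $\delta n$ for all $u$ with blocks in a fixed bounded set. That number is polynomial in $1/\delta$ when $\varphi$ is also scalar and semialgebraic. For each fixed empirical distribution, going below the level by $\delta n$ requires $e^{\Omega(n)}$ queries, even with randomization and derivatives of all orders. Consequently, an oracle inequality with a comparison penalty of the same separable form is either attainable at Nesterov's rate or exponentially hard.

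---

This paper concerns the composite problem

$$\min_x\ F(x)=f(x)+g(x),\tag{1}$$

with $f$ smooth and $g$ nonconvex and nonsmooth.

Li and Lin [1] gave a monotone accelerated proximal gradient (APG) method for (1). Its accumulation points are critical, and its error is $O(1/k^2)$ when $f$ and $g$ are both convex. For nonconvex $g$, these results do not compare the value reached with the values elsewhere. For example, take $g=\|x\|_0$ on $\mathbb R^n$ and $f=\frac\mu2\|x-a\mathbf 1\|^2$, with $a=\sqrt{2/L}$ and $0<\mu<L$. Started at $a\mathbf 1$ with stepsizes below $1/L$, their method stays at the value $n$, although $F(0)=n\mu/L$.

We ask which global guarantees are possible for a nonconvex $g$, and whether they can be reached at the accelerated rate. For $g(x)=\sum_i\varphi(x_i)$, both questions are answered by

$$\rho(\pi)=\sup\Big\{\mathbb E\big[\hat\varphi(X)-\tfrac\mu2\|U-X\|^2\big]:\ U\sim\pi,\ \mathbb E[U\mid X]=X\Big\},\tag{2}$$

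where $\hat\varphi$ is the proximal hull of $\varphi$.

- Theorems 2 and 3 show that the level $f(u)+n\rho(\pi_u)$ is attainable. The first is given $\pi_u$. The second treats all $u$ with blocks in a compact convex set on which $\hat\varphi$ is finite and continuous.
- Theorem 4 shows that improving the level by $\delta n$ takes exponentially many queries in the worst case. Corollary 1 then classifies all separable oracle inequalities.
- Theorem 1, on which the upper bounds rest, needs no separability. Theorem 5 shows that in this generality a deterministic method cannot also accelerate the number of proximal calls.

## 1 Preliminaries

### 1.1 Basic Assumptions

Fix known constants $L>0$ and $\mu<L$. Let $\mathcal F_{\mu,L}$ be the class of differentiable functions such that, for all $x,y$,

$$\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2.\tag{3}$$

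We allow $\mu<0$, so $f$ may be nonconvex. When $\mu>0$ we write $\kappa=L/\mu$.

Throughout, $f\in\mathcal F_{\mu,L}$, and $g$ is proper, lower semicontinuous and bounded below. We call $g$ *separable* if $g(x)=\sum_{i=1}^n\varphi(x_i)$ with $x_i\in\mathbb R^d$. The function $\varphi$ and the dimension $d$ stay fixed as $n$ grows.

### 1.2 Proximal Mapping and Proximal Hull

Let $\operatorname{prox}_{\alpha g}(w)$ denote any minimizer of $g(z)+\frac1{2\alpha}\|z-w\|^2$.

**Definition 1** [2, Example 1.44] The Moreau envelope and the proximal hull of $g$ are

$$e_Lg(w)=\min_z\big\{g(z)+\tfrac L2\|z-w\|^2\big\},\qquad \hat g(x)=\sup_w\big\{e_Lg(w)-\tfrac L2\|x-w\|^2\big\}.$$

Thus $\hat g\le g$, and $\hat g+\frac L2\|\cdot\|^2$ is the closed convex envelope of $g+\frac L2\|\cdot\|^2$. For separable $g$ we have $\hat g(x)=\sum_i\hat\varphi(x_i)$. The hull is used in [3, 4] to modify a penalty without changing the optimal value.

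**Lemma 1** Let $Q_y(x)=f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2$ and $z=\operatorname{prox}_{g/L}(y-\nabla f(y)/L)$. Then $F(z)\le Q_y(x)+\hat g(x)$ for all $x$. In particular, $\inf F=\inf(f+\hat g)$.

**Proof** With $w=y-\nabla f(y)/L$, we have $Q_y=C+\frac L2\|\cdot-w\|^2$ for a constant $C$. So

$$F(z)\le Q_y(z)+g(z)=C+e_Lg(w)\le Q_y(x)+\hat g(x).$$

For the last claim, take $x=y$ and use $\hat g\le g$. ∎

### 1.3 Mixtures and Benchmarks

A *mixture* $\pi$ is a finitely supported probability measure. For $U\sim\pi$ and a function $r$, we write

$$\bar\pi=\mathbb EU,\qquad V(\pi)=\mathbb E\|U-\bar\pi\|^2,\qquad r(\pi)=\mathbb E\,r(U).$$

If $R=r+\frac\nu2\|\cdot\|^2$, then

$$R(\pi)=r(\pi)+\tfrac\nu2V(\pi)+\tfrac\nu2\|\bar\pi\|^2.\tag{4}$$

A *benchmark* is a proper, lower semicontinuous function $r$. The associated oracle inequality bounds $F(x)$ by $f(u)+r(u)$, up to an error, for every $u$.

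**Definition 2** A benchmark $r$ is *$\lambda$-admissible* for $g$ if every mixture $\pi$ on $\operatorname{dom}r$ satisfies

$$\hat g(\bar\pi)\le r(\pi)+\tfrac\lambda2V(\pi).\tag{5}$$

Admissibility persists when $\lambda$ or $r$ increases.

**Proposition 1** The benchmark $r$ is $\lambda$-admissible if and only if some convex function $P$ satisfies

$$\hat g+\tfrac\lambda2\|\cdot\|^2\le P\le r+\tfrac\lambda2\|\cdot\|^2.$$

In that case, for each $\nu\ge\lambda$, the proximal mapping of $r+\frac\nu2\|\cdot\|^2$ exists for every stepsize.

**Proof** Put $R=r+\frac\lambda2\|\cdot\|^2$. By (4), condition (5) says that $\hat g(\bar\pi)+\frac\lambda2\|\bar\pi\|^2\le R(\pi)$. If $P$ exists, this follows from Jensen's inequality. Conversely, take $P(x)=\inf\{R(\pi):\bar\pi=x\}$. Finally, $P$ is proper and convex, so $R$ has an affine minorant. This gives the last claim. ∎

### 1.4 The Level Function

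**Definition 3** For a mixture $\pi$ on $\mathbb R^d$, the *level* $\rho(\pi)\in(-\infty,+\infty]$ is given by (2), with the supremum over finitely supported pairs $(X,U)$. For $u=(u_1,\dots,u_n)$, let $\pi_u$ be the uniform distribution on $u_1,\dots,u_n$, counted with multiplicity.

Put $H=\hat\varphi+\frac\mu2\|\cdot\|^2$. The pairs in (2) satisfy $\mathbb E\|U-X\|^2=\mathbb E\|U\|^2-\mathbb E\|X\|^2$, so

$$\rho(\pi)+\tfrac\mu2\mathbb E\|U\|^2=\sup\mathbb E\,H(X).\tag{6}$$

The right side is the value of a Bayesian persuasion problem [5, 6]. In our lower bound, $X$ is what the oracle reveals about a block of the comparison point and $U-X$ is what it hides.

## 2 Monotone APG with a Benchmark

Algorithm 1 keeps the two proximal gradient steps and the comparison used in [1], with stepsize $1/L$ in the first step. It changes the way the extrapolated point $y_k$ is produced. For a parameter $\nu\le\mu$, set

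$$h=f-\tfrac\nu2\|\cdot\|^2,\qquad R=r+\tfrac\nu2\|\cdot\|^2,\qquad\sigma=\mu-\nu.$$

When $\nu\ge0$, a proximal step for $R$ is a rescaled proximal step for $r$.

> **Algorithm 1** Monotone APG with benchmark $r$
>
> Choose $x_1\in\operatorname{dom}g$, $\bar x_1\in\operatorname{dom}r$, any $c_1$, and $0<\alpha<1/\max\{L,-\mu\}$.
>
> For $k=1,2,\dots$:
>
> 1. $y_k=(1-\tau_k)\bar x_k+\tau_kc_k$.
> 2. $z_{k+1}=\operatorname{prox}_{g/L}(y_k-\nabla f(y_k)/L)$.
> 3. $v_{k+1}=\operatorname{prox}_{\alpha g}(x_k-\alpha\nabla f(x_k))$.
> 4. Let $x_{k+1}$ be whichever of $z_{k+1},v_{k+1}$ has the smaller value of $F$.
> 5. $\beta_k=\sigma+b_k$ and $w_k=(\sigma y_k+b_kc_k-\nabla h(y_k))/\beta_k$.
> 6. Obtain $(s,c_{k+1})$ from Algorithm 2 with input $(\beta_k,w_k,m_k)$.
> 7. $\bar x_{k+1}=(1-\tau_k)\bar x_k+\tau_ks$.

> **Algorithm 2** Averaged proximal steps, with input $(\beta,w,m)$ and $m\ge4$
>
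> Set $s_0=w$. For $t=1,\dots,m$, with $\gamma_t=2/(t+1)$:
>
> 1. $a_t=\operatorname{prox}_{R/(\beta\gamma_t)}\big(s_{t-1}+(w-s_{t-1})/\gamma_t\big)$.
> 2. $s_t=(1-\gamma_t)s_{t-1}+\gamma_ta_t$.
>
> Return $s=s_m$ and the average $c$ of the points $s_{t-1}$, with weights proportional to $t(t-1)/(t+1)$.

Convex APG rests on the three-point inequality for the proximal mapping. The next lemma restores that inequality for nonconvex $R$, up to a factor $1-4/m$.

**Lemma 2** Let $q=\frac\beta2\|\cdot-w\|^2$. There is a mixture $\omega$ on $\operatorname{dom}R$ with mean $s$ such that, for all $u\in\operatorname{dom}R$,

$$q(s)+R(\omega)+\tfrac\beta2\big(1-\tfrac4m\big)\|u-c\|^2\le q(u)+R(u).\tag{7}$$

Algorithm 2 is a relaxed greedy iteration in the sense of Jones [7]. The use of two different averages as outputs comes from gradient sliding [8].

**Proof** Let $\omega_1$ be the point mass at $a_1$. Obtain $\omega_t$ by mixing $\omega_{t-1}$ and the point mass at $a_t$ with weights $1-\gamma_t$ and $\gamma_t$. Its mean is $s_t$. Put

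$$E_t=q(s_t)+R(\omega_t)-q(u)-R(u),\qquad E_0=0.$$

The point $a_t$ minimizes $q((1-\gamma_t)s_{t-1}+\gamma_ta)+\gamma_tR(a)$ over $a$. Comparing with $a=u$ gives

$$E_t\le(1-\gamma_t)E_{t-1}-\tfrac\beta2\gamma_t(1-\gamma_t)\|u-s_{t-1}\|^2.$$

Multiply by $t(t+1)/2$ and sum:

$$\frac{m(m+1)}2E_m\le-\frac\beta2\sum_{t=1}^m\frac{t(t-1)}{t+1}\|u-s_{t-1}\|^2.$$

Since $t(t-1)/(t+1)\ge t-2$, the weights sum to at least $\frac{m(m+1)}2(1-\frac4m)$. Jensen's inequality gives (7) with $\omega=\omega_m$. ∎

If $R$ is convex, Algorithm 2 can be replaced by the single step $s=c=\operatorname{prox}_{R/\beta}(w)$, which also satisfies (7).

**Theorem 1** Let $r$ be $\lambda$-admissible for $g$ with $\lambda\le\mu$. Let $u\in\operatorname{dom}r$ and $\Phi=f(u)+r(u)$.

1. Take $\nu=\mu$ and integers $m_k\ge 4$ with $\sum_{k\le T}4/m_k\le\frac12$, for example $m_k=8T$. Take
$$\tau_k=\frac2{k+1},\qquad b_k=\frac{4(L-\mu)}k\prod_{i<k}\Big(1-\frac4{m_i}\Big).$$
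Then for $k\le T$,
$$F(x_{k+1})\le f(u)+r(u)+\frac{4(L-\mu)\|u-c_1\|^2}{k(k+1)}.\tag{8}$$

2. Suppose $\lambda<\mu$ and put $K=(L-\lambda)/(\mu-\lambda)$. Take $\nu=(\lambda+\mu)/2$, $\tau_k=\tau=1/(4\sqrt K)$, $b_k=(L-\lambda)\tau$ and $m_k=\lceil8\sqrt K\rceil$. Then
$$F(x_{k+1})-\Phi\le\Big(1-\frac1{4\sqrt K}\Big)^k\Big[(f+r)(\bar x_1)-\Phi+\frac{\mu-\lambda}{24}\|u-c_1\|^2\Big].\tag{9}$$

The outer recursion is that of Auslender and Teboulle [9], applied to mixtures as in conditional gradient sliding [10].

**Proof** Let $\pi_1$ be the point mass at $\bar x_1$. Let $\pi_{k+1}=(1-\tau_k)\pi_k+\tau_k\omega$, with $\omega$ supplied by Lemma 2 at iteration $k$. The mean of $\pi_k$ is $\bar x_k$. These mixtures are used only in the proof and are never stored.

Let $\ell_k$ be the linearization of $h$ at $y_k$. Define $W_1=(f+r)(\bar x_1)$ and

$$W_{k+1}=\ell_k(\bar x_{k+1})+\tfrac{L-\nu}2\|\bar x_{k+1}-y_k\|^2+R(\pi_{k+1}).$$

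By (3), $W_k\ge h(\bar x_k)+R(\pi_k)$. By (4), (5) and Lemma 1,

$$\begin{aligned}W_{k+1}&=Q_{y_k}(\bar x_{k+1})+r(\pi_{k+1})+\tfrac\nu2V(\pi_{k+1})\\&\ge Q_{y_k}(\bar x_{k+1})+\hat g(\bar x_{k+1})\ge F(z_{k+1})\ge F(x_{k+1}).\end{aligned}\tag{10}$$

It remains to bound $W_{k+1}$. The function

$$q_k=\ell_k+\tfrac\sigma2\|\cdot-y_k\|^2+\tfrac{b_k}2\|\cdot-c_k\|^2$$

differs from $\frac{\beta_k}2\|\cdot-w_k\|^2$ by a constant, so (7) applies to it. Both parameter choices satisfy $b_k\ge(L-\nu)\tau_k$; in the first, the product defining $b_k$ is at least $\frac12$. We also have $\bar x_{k+1}-y_k=\tau_k(s-c_k)$ and $\ell_k\le h$. Hence

$$W_{k+1}\le(1-\tau_k)W_k+\tau_k\big[q_k(s)+R(\omega)\big].$$

By (3), $q_k(u)+R(u)\le\Phi+\frac{b_k}2\|u-c_k\|^2$. Lemma 2 therefore gives

$$W_{k+1}-\Phi\le(1-\tau_k)(W_k-\Phi)+\frac{\tau_kb_k}2\|u-c_k\|^2-\frac{\tau_k\beta_k}2\Big(1-\frac4{m_k}\Big)\|u-c_{k+1}\|^2.\tag{11}$$

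*Case 1.* Here $\beta_k=b_k$ and $kb_k(1-4/m_k)=(k+1)b_{k+1}$. Multiplying (11) by $k(k+1)/2$ and summing gives

$$\tfrac{k(k+1)}2(W_{k+1}-\Phi)\le\tfrac{b_1}2\|u-c_1\|^2.$$

With (10), this is (8).

*Case 2.* Here $\beta_k=(1+8\tau)b_k$, $4/m_k\le2\tau$ and $\tau\le\frac14$. On this range,

$$(1+8\tau)(1-2\tau)(1-\tau)=1+\tau(5-22\tau+16\tau^2)\ge1.$$

So (11) gives $\Psi_{k+1}\le(1-\tau)\Psi_k$ for

$$\Psi_k=W_k-\Phi+\frac{(L-\lambda)\tau^2}{2(1-\tau)}\|u-c_k\|^2.$$

The coefficient of the last term is at most $(\mu-\lambda)/24$. With (10), this proves (9). ∎

The proof of [1, Theorem 1] uses only step 3 and the inequality $F(x_{k+1})\le F(v_{k+1})$. Thus, when $F$ is coercive and Algorithm 1 runs indefinitely, its accumulation points are also critical.

**Difference with [10–13]:** The methods in [10, 11, 12] minimize a convex function over a convex set, using linear minimization, nearest extreme points or sparse projections. The method in [13] moves a smooth concave part of the penalty into $f$. Theorem 1 bounds the nonconvex objective $F$ itself, and neither $g$ nor $r$ has to be weakly convex. Corollary 1 below shows that admissibility is also necessary in the separable case.

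## 3 Attaining the Level

In this section $g$ is separable.

### 3.1 A Given Empirical Distribution

**Theorem 2** Let $\pi$ be the empirical distribution of $n$ points of $\mathbb R^d$, and let $O=\{u:\pi_u=\pi\}$. Run Algorithm 1 as in Theorem 1.1, with $c_1=0$ and with $r$ the indicator of $O$. Then for all $u\in O$ and $k\le T$,

$$F(x_{k+1})\le f(u)+n\rho(\pi)+\frac{4(L-\mu)\|u\|^2}{k(k+1)}.\tag{12}$$

Since $\|u\|^2/n$ depends only on $\pi$, an error of $\delta n$ takes $O(\delta^{-1/2})$ gradients, independently of $n$. Each step of Algorithm 2 is a linear assignment problem, which for $d=1$ is solved by sorting.

**Proof** We may assume $\rho(\pi)<\infty$. Adding the constant $n\rho(\pi)$ to $r$ does not change the algorithm. It suffices to show that the resulting benchmark is $\mu$-admissible.

Let $\Pi$ be a mixture on $O$ with mean $x$. Draw $a\sim\Pi$ and an independent uniform index $I$. Set $U=a_I$ and $X=x_I$. Then $U\sim\pi$ and $\mathbb E[U\mid I]=X$, so $(X,U)$ is a pair in (2). Therefore

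$$\hat g(x)-\tfrac\mu2V(\Pi)=n\,\mathbb E\big[\hat\varphi(X)-\tfrac\mu2\|U-X\|^2\big]\le n\rho(\pi).$$

This is (5), and (8) gives the result. ∎

### 3.2 All Empirical Distributions at Once

We now remove the knowledge of $\pi$. Let $D\subset\mathbb R^d$ be compact and convex, with $H$ finite on $D$. Let $N_1,\dots,N_J$ be concave $C^1$ functions on $\mathbb R^d$ with $N_j\le H$ on $D$, and let $\Gamma$ bound the norms of their gradients on $D$. Define the affine functions

$$\ell_j^\xi(t)=\max_{s\in D}\{N_j(s)+\langle\xi,t-s\rangle\}.$$

For $t\in D$ we have $\ell_j^\xi(t)\ge N_j(t)$, with equality when $\xi=\nabla N_j(t)$. As a function of $\xi$, the value $\ell_j^\xi(t)$ is convex and $\operatorname{diam}(D)$-Lipschitz.

**Lemma 3** For every mixture $\pi$ on $D$ there are slopes $\xi_j$ with $\|\xi_j\|\le\Gamma$ such that, for $U\sim\pi$,

$$\mathbb E\max\{H,\ell_1^{\xi_1},\dots,\ell_J^{\xi_J}\}(U)\le\rho(\pi)+\tfrac\mu2\mathbb E\|U\|^2.\tag{13}$$

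This is a finite-parameter form of the duality between persuasion and convex majorants in [6].

**Proof** Attach to $U$ a random label $I\in\{0,\dots,J\}$, and put $\ell_0^{\xi_0}=H$. The left side of (13) is the maximum of $\mathbb E\,\ell_I^{\xi_I}(U)$ over the conditional laws of $I$ given $U$. This expectation is linear in those laws, and convex and continuous in the slopes. Both range over compact convex sets. By the minimax theorem, it suffices to find good slopes for each fixed labeling.

Set $X=U$ when $I=0$, and $X=t_j:=\mathbb E[U\mid I=j]$ when $I=j\ge1$. Then $\mathbb E[U\mid X]=X$. For each label $j\ge 1$ of positive probability, choose $\xi_j=\nabla N_j(t_j)$. Since $\ell_j^{\xi_j}$ is affine,

$$\mathbb E[\ell_j^{\xi_j}(U)\mid I=j]=N_j(t_j)\le H(t_j).$$

So $\mathbb E\,\ell_I^{\xi_I}(U)\le\mathbb EH(X)$, and (6) finishes the proof. ∎

**Theorem 3** Let $\hat\varphi$ be finite and continuous on the compact convex set $D$; this holds whenever $\varphi$ is real-valued. For each $\delta\in(0,1)$ there is a deterministic method that, for every $n$ and every $f\in\mathcal F_{\mu,L}$, returns a point $x$ with

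$$F(x)\le f(u)+n\rho(\pi_u)+\delta n\qquad\text{for all }u\in D^n.\tag{14}$$

1. The number of evaluations of $f$ and $\nabla f$ depends only on $\varphi,D,\mu,L,\delta$.
2. Suppose that $d=1$, that $\varphi$ is real-valued, and that $D$ is a finite union of closed intervals on each of which $H$ is convex or concave. If $H$ is convex on all but $J$ of these intervals, the number of evaluations is $O(\delta^{-J-1/2})$, with a constant depending on $\varphi,D,\mu,L$. Such a decomposition exists whenever this real-valued $\varphi$ is semialgebraic.

**Proof** In each case we construct functions $N_j$ and, for each tuple $\xi$ of slopes, a continuous convex function $P_\xi$ on $D$ such that

$$H\le P_\xi\le\max\{H,\ell_1^{\xi_1},\dots,\ell_J^{\xi_J}\}+\delta/3.\tag{15}$$

*Case 1.* By Definition 1, $H$ is the supremum over $w$ of the concave quadratics

$$t\mapsto e_L\varphi(w)-\tfrac L2\|t-w\|^2+\tfrac\mu2\|t\|^2.$$

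By continuity and compactness, finitely many of them satisfy $H\le\max_jN_j+\delta/3$ on $D$. Take $P_\xi=\max_j\ell_j^{\xi_j}+\delta/3$. Here $J$ depends on $\delta$.

*Case 2.* The function $H(t)+\frac{L-\mu}2t^2$ is finite and convex. Hence the one-sided derivatives of $H$ satisfy $H'_-\le H'_+$, and

$$H(t)\ge H(s)+H'_\pm(s)(t-s)-\tfrac{L-\mu}2(t-s)^2.\tag{16}$$

It follows that $H$ is $C^1$ on each of the concave intervals $I_1,\dots,I_J$. Let $N_j$ equal $H$ on $I_j$. Continue it beyond each endpoint by the parabola in (16) with matching slope. Then $N_j$ is concave, $C^1$ and at most $H$. Take $P_\xi=\max\{H,\ell_1^{\xi_1},\dots,\ell_J^{\xi_J}\}$.

To check convexity, let $t$ be an interior point of $D$. If $P_\xi(t)=\ell_j^{\xi_j}(t)$ for some $j$, that line supports $P_\xi$ at $t$. Otherwise $H(t)>N_j(t)$ for all $j$, so $t$ lies in no $I_j$. Then $H$ is convex near $t$, and a local supporting line of $H$ also supports $P_\xi$ locally. A continuous function on an interval with a local supporting line at every interior point is convex.

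If $\varphi$ is semialgebraic, so is $H$. Off a finite set, $H$ is then $C^2$ and $H''$ has locally constant sign. This gives the required decomposition.

*The method.* Extend $P_\xi$ by $+\infty$ outside $D$ and put

$$r_\xi(x)=\sum_i\big[P_\xi(x_i)-\tfrac\mu2\|x_i\|^2\big].$$

This benchmark is $\mu$-admissible by Proposition 1. Let each slope range over a net of the ball of radius $\Gamma$, with mesh $\delta/(3+3\operatorname{diam}D)$. For every tuple in the net, run Algorithm 1 as in Theorem 1.1 with benchmark $r_\xi$ and $c_1=0$. After $O(\delta^{-1/2})$ iterations, the error in (8) is at most $\delta n/3$ on $D^n$. Return the best point found.

Fix $u\in D^n$. Apply Lemma 3 to $\pi_u$ and round the slopes to the net. By (15), the resulting tuple satisfies $r_\xi(u)\le n\rho(\pi_u)+2\delta n/3$. This proves (14). The number of tuples is independent of $n$, and in Case 2 it is $O(\delta^{-J})$. ∎

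## 4 Lower Bounds

### 4.1 Queries to the Smooth Term

An algorithm may now be randomized, know $g$ completely, and perform unlimited computation. A *query* at $x$ returns $f(x)$ and all derivatives of $f$ at $x$.

We first construct a well with prescribed curvature in one direction and almost none in the others.

**Lemma 4** For each $\eta\in(0,\frac12)$ there are $C\ge1$ and $\zeta_1\in[(1-2\eta)^2/2,\,1/2]$ with the following property. In every dimension and for every vector $e\ne0$, there is a $C^\infty$ function $B_e$ such that:

1. $-3\eta I\preceq\nabla^2B_e\preceq(1+3\eta)I$;
2. $B_e(e)=\zeta_1\|e\|^2$;
3. the support of $B_e$ lies in $\{z:\langle z,e\rangle\ge\eta\|e\|^2,\ \|z\|\le C\|e\|\}$.

**Proof** By scaling, assume $\|e\|=1$. Choose a smooth $\zeta$ that vanishes on $(-\infty,\eta]$, with $0\le\zeta''\le1$ everywhere and $\zeta''=1$ on $[2\eta,\infty)$. Put $\zeta_1=\zeta(1)$.

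Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes beyond some $C$, and satisfies $|s\chi'(s)|\le\eta$ and $|s^2\chi''(s)|\le\eta$. A fixed cutoff composed with $(\log s)/M$, for large $M$, has these properties.

Set $B_e(z)=\zeta(\langle z,e\rangle)\chi(\|z\|)$. It vanishes near $0$. Elsewhere, with $\tilde z=z/\|z\|$,

$$\nabla^2B_e=\zeta''\chi\,ee^T+\zeta'\chi'(e\tilde z^T+\tilde ze^T)+\zeta\Big[\chi''\tilde z\tilde z^T+\frac{\chi'}{\|z\|}(I-\tilde z\tilde z^T)\Big].$$

The first term lies between $0$ and $I$. Since $0\le\zeta'\le\|z\|$ and $0\le\zeta\le\|z\|^2/2$, the other two have norms at most $2\eta$ and $\eta/2$. The remaining claims follow from the definition. ∎

**Theorem 4** Let $g$ be separable, let $\pi$ be a mixture on $\mathbb R^d$ with rational weights, and let $\theta<\rho(\pi)$. There is $c>0$ such that the following holds for all sufficiently large $n$ for which $n\pi$ has integer weights. For every algorithm making at most $e^{cn}$ queries, there are a $C^\infty$ function $f\in\mathcal F_{\mu,L}$ and a point $u$ with $\pi_u=\pi$ such that the output $x$ satisfies

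$$F(x)\ge f(u)+n\theta$$

with probability at least $1-e^{-cn}$.

Hiding a well from an oracle goes back to [14]. Turning the gap of a relaxation into a query lower bound is in the spirit of the symmetry gap for submodular maximization [15]. Here the well must fit within (3), so $f$ remains convex whenever $\mu\ge0$.

**Proof** *Parameters.* Choose a pair $(X,U)$ in (2) whose value exceeds $\theta$. Let $v=\mathbb E\|U-X\|^2$, and let $\Delta$ bound $\|U-X\|$. By Definition 1, each value $\xi$ of $X$ can be assigned a point $w(\xi)$ so that

$$\mathbb E\,a(X)-\tfrac\mu2v>\theta,\qquad a(\xi):=e_{L'}\varphi(w(\xi))-\tfrac{L'}2\|\xi-w(\xi)\|^2,\tag{17}$$

with $L'=L$. The envelope $e_{L'}\varphi(w)$ is finite and concave in $L'>0$, hence continuous. So (17) also holds for some $L'\in(\max\{\mu,0\},L)$, which we fix.

Choose $A\in(0,L'-\mu)$ close to $L'-\mu$, and then $\eta$ small, so that

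$$3A\eta\le\min\{L-L',\,L'-\mu-A\},\qquad\mathbb E\,a(X)-\big(\tfrac{L'}2-A\zeta_1\big)v>\theta.\tag{18}$$

*The instance.* Draw independent copies $(\xi_i,u_i)$, $i=1,\dots,n$, of $(X,U)$. Write $\xi$ and $u$ for the resulting vectors, and put $w_i=w(\xi_i)$ and $e=u-\xi$. Define

$$f_0(x)=\tfrac{L'}2\|x-w\|^2,\qquad f(x)=f_0(x)-AB_e(x-\xi),$$

with $B_0=0$. By Lemma 4 and (18), both functions belong to $\mathcal F_{\mu,L}$. Let $S$ be the support of $f-f_0$.

*Points outside $S$ have high value.* For $x\notin S$,

$$F(x)\ge\sum_ie_{L'}\varphi(w_i)=f_0(\xi)+\sum_ia(\xi_i).$$

Expanding $f_0(u)$ around $\xi$ gives

$$F(x)-f(u)\ge\sum_{i=1}^n\Big[a(\xi_i)-L'\langle\xi_i-w_i,u_i-\xi_i\rangle-\big(\tfrac{L'}2-A\zeta_1\big)\|u_i-\xi_i\|^2\Big].\tag{19}$$

The summands are independent, identically distributed and bounded. The inner product has mean zero because $\mathbb E[U\mid X]=X$. So their mean exceeds $\theta$ by (18). By Hoeffding's inequality, the sum is at least $n\theta$ outside an event of exponentially small probability.

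*The algorithm misses $S$.* If $v=0$, then $S$ is empty. Otherwise $\|e\|^2\ge nv/2$ outside an event of exponentially small probability, and in that case

$$S\subset S':=\{x:\langle x-\xi,e\rangle\ge\eta nv/2,\ \|x-\xi\|\le C\Delta\sqrt n\}.$$

Condition on $\xi$ and on the internal randomness of the algorithm, and run the algorithm on $f_0$. Its queries and output are now fixed points. The blocks $u_i-\xi_i$ remain independent and centered. For a fixed $x$, Hoeffding's inequality gives

$$\mathbb P(x\in S')\le\exp\Big(-\frac{\eta^2v^2n}{8C^2\Delta^4}\Big).$$

If no query and no output lies in the closed set $S$, the run on $f$ is identical to the run on $f_0$.

*Conclusion.* With $Q$ queries, the probability that $F(x)<f(u)+n\theta$ is therefore at most $(Q+3)e^{-3cn}$, for some $c>0$ independent of $n$ and of the algorithm. The event $\pi_u=\pi$ has probability at least $(n+1)^{-|\operatorname{supp}\pi|}$ [16, Theorem 11.1.4]. Conditional on this event, the first probability is at most $e^{-cn}$ when $Q\le e^{cn}$ and $n$ is large. By averaging, the same bound holds for some fixed $(\xi,u)$ with $\pi_u=\pi$. ∎

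**Corollary 1** Let $g(x)=\sum_i\varphi(x_i)$ and $r(x)=\sum_i\psi(x_i)$, with $\psi$ proper and lower semicontinuous.

1. If $\psi$ is $\mu$-admissible for $\varphi$, Algorithm 1 satisfies (8) for all $n$, $f$ and $u$.
2. Otherwise there are $c,\delta>0$ and a finite set $D\subset\operatorname{dom}\psi$ such that the following holds for infinitely many $n$. For every algorithm making at most $e^{cn}$ queries, some $f\in\mathcal F_{\mu,L}$ forces $F(x)\ge\min_{D^n}(f+r)+\delta n$ with probability at least $1-e^{-cn}$.

In particular, if $\hat\varphi+\frac\mu2\|\cdot\|^2$ is convex, then $F$ can be minimized globally at the rate in (8). If it is not, approximating $\inf F$ within $\delta n$ is exponentially hard for some $\delta>0$.

**Proof** For the first part, sum the convex function of Proposition 1 over the blocks.

For the second, some mixture $\pi$ violates (5). Since $\hat\varphi$ is lower semicontinuous, we may take its weights to be rational. The constant choice $X=\bar\pi$ in (2) gives $\rho(\pi)>\psi(\pi)$. Apply Theorem 4 with $\theta$ strictly between these two numbers.

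For the last statement, take $\psi=\hat\varphi$ and use Lemma 1. ∎

**Difference with [17–20]:** For cardinality and rank constraints, [17, 18, 19] prove guarantees against sparser comparison points. They need only restricted versions of (3), whereas we assume (3) globally. Liu and Barber [18] also give a necessary and sufficient condition, which concerns a given thresholding iteration and is proved by exhibiting a bad fixed point. Corollary 1 covers every separable penalty and every algorithm in the query model.

Lin, Mirrokni and Woodruff [20] exclude a sparsity overhead of $\kappa^{1-\gamma}$ for least squares, under a small-set expansion hypothesis. Theorem 4 is unconditional and gives the exact threshold, but its hard functions are not quadratic.

### 4.2 Calls to the Proximal Mappings

For $\mu>0$ and a $0$-admissible benchmark, Theorem 1.2 uses $O(\sqrt\kappa\log(1/\varepsilon))$ gradients and $O(\kappa\log(1/\varepsilon))$ proximal calls. In high dimension the first count is already optimal for $g=r=0$ [14]. We now show that the second is also needed by deterministic methods for general pairs $(g,r)$.

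A *proximal call* at $(w,\alpha)$ returns one choice each of $\operatorname{prox}_{\alpha g}(w)$ and $\operatorname{prox}_{\alpha r}(w)$, together with $g(w)$ and $r(w)$.

**Theorem 5** Let $\mu>0$, $\kappa\ge2$ and $k\ge1$. On $\mathbb R^{2k+2}\times\mathbb R^{2k+2}$, let $f(x',x'')=\frac L2\|x'\|^2+\frac\mu2\|x''\|^2$. Consider a deterministic algorithm that knows $f$ and accesses $g$ and $r$ through $k$ proximal calls. There are a penalty $g$, a $0$-admissible benchmark $r$ and valid answers to the calls such that its output $x$ satisfies

$$F(x)\ge\min(f+r)+\frac\mu{40}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}.$$

The benchmark is the indicator of a finite subset of the unit sphere.

The proof uses a resisting oracle [14]. Garber [21] studies related complexity questions for convex problems with a weak proximal oracle. Here the mappings are exact, with arbitrary stepsizes, and the functions are nonconvex.

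**Proof** Put $q=\frac{\kappa-1}{\kappa+1}$, $s=\sqrt{1-q^2}=\frac{2\sqrt\kappa}{1+\kappa}$, $\varepsilon=\mu q^{2k}/40$ and $T=k+1$. Let $w_1,\dots,w_k$ be the points queried and $w_T$ the output.

After $w_j$ is chosen, select unit vectors $e'_j$ and $e''_j$ in the two factors, orthogonal to $w_1,\dots,w_j$ and to the vectors selected earlier. The dimension allows this. Put

$$d_j=\frac{e'_j+\sqrt\kappa\,e''_j}{\sqrt{1+\kappa}},\qquad p_j=\frac{\sqrt\kappa\,e'_j+e''_j}{\sqrt{1+\kappa}}.$$

Then $\nabla f(d_j)=\sqrt{L\mu}\,p_j$, $\langle d_j,p_j\rangle=s$ and $f(d_j)=f^*:=L/(1+\kappa)\ge\mu/2$.

Let $t_j=sq^{j-1}$ for $j\le k$ and $t_T=q^k$, so that $\sum_{i\ge j}t_i^2=q^{2j-2}$. Define the unit vectors

$$u=\sum_{i\le T}t_id_i,\qquad a_j=\sum_{i<j}t_id_i+q^{j-1}p_j\quad(j\le k).$$

Let $r$ be the indicator of $\{a_1,\dots,a_k,u\}$, and let $\mathcal C$ be the convex hull of this set. We have $f(u)=f^*$ and

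$$\langle\nabla f(u),a_j-u\rangle=\sqrt{L\mu}\,\big(t_jq^{j-1}-sq^{2j-2}\big)=0.$$

Hence $f(x)=f^*+f(x-u)$ on $\mathcal C$, and $\min(f+r)=f^*$.

Let $Z=\{x\in\mathcal C:f(x-u)\le\varepsilon\}$. Let $g_0$ equal $f^*+\varepsilon-f$ on the closed ball of radius $2$ and $+\infty$ outside it. Define $g=g_0-\varepsilon$ on $Z$ and $g=g_0$ elsewhere. Then $g$ is lower semicontinuous and bounded below. It is nonpositive on $\mathcal C$, so $r$ is $0$-admissible. Outside $Z$ we have $F\ge f^*+\varepsilon$.

Suppose $x\in Z$ puts weight $t$ on $u$. The component of $x-u$ in the plane of $e'_T,e''_T$ is $-(1-t)q^kd_T$. Thus $(1-t)^2q^{2k}\mu/2\le\varepsilon$, which gives $t\ge\frac12$ and

$$\langle x,e''_T\rangle^2\ge q^{2k}/8.\tag{20}$$

So no $w_j$ lies in $Z$. This proves the bound on the output and shows that $g(w_j)=g_0(w_j)$. It remains to answer call $j$ without using vectors selected later.

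For $r$, the points $a_j,\dots,a_k,u$ are equidistant from $w_j$. We return a nearest point among $a_1,\dots,a_j$, which also determines $r(w_j)$.

For $g$, put $G=g_0+\frac1{2\alpha}\|\cdot-w_j\|^2$ and let $x\in Z$.

- If $1/\alpha\ge(L+\mu)/2$, removing the $e''_T$ component of $x$ lowers $G$ by at least $(L-\mu)q^{2k}/32>\varepsilon$, by (20).
- Otherwise, one of the points $x\pm e'_T$ lowers $G$ by at least $(L-1/\alpha)/2>(L-\mu)/4>\varepsilon$.

In both cases the new point stays in the ball of radius $2$. Hence $G>\min G+\varepsilon$ on $Z$, so $g$ and $g_0$ have the same proximal points at $w_j$. Since $g_0$ does not depend on the selected vectors, all answers are consistent. ∎

## 5 Examples: Stiefel, Sparse and Low-Rank Problems

**Stiefel and binary constraints.** Let $\varphi$ be the indicator of a nonempty closed subset $M$ of a sphere centered at the origin, such as a Stiefel manifold or $\{-1,1\}$. If the radius is $a$, then $\hat\varphi(t)=\frac L2(a^2-\|t\|^2)$ on the convex hull of $M$. So $\mathbb E\hat\varphi(X)=\frac L2\mathbb E\|U-X\|^2$ in (2), and for $\pi$ on $M$,

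$$\rho(\pi)=\tfrac{L-\mu}2V(\pi).$$

**Capped $\ell_1$.** Let $\mu>0$, $\varphi(t)=\min\{|t|,\theta\}$ with $\theta>1/(2L)$, and $\psi(t)=\min\{|t|,\theta'\}$. On $t>0$, the derivative of $\hat\varphi$ equals $1$ up to $\theta-\frac1{2L}$ and then falls to $0$ with slope $-L$.

For $\theta'\ge1/(2\mu)$, consider the largest minorant of $\psi$ that becomes convex after adding $\frac\mu2t^2$. Its derivative equals $1$ up to $\theta'-\frac1{2\mu}$ and then falls to $0$ with slope $-\mu$. By Proposition 1 and monotonicity in $\theta'$, the benchmark $\psi$ is $\mu$-admissible exactly when

$$\theta'\ge\theta+\frac1{2\mu}-\frac1{2L}.$$

This cap is attained at the accelerated rate, and every smaller cap is exponentially hard.

**$\ell_p$ penalties.** Let $\mu>0$ and $\varphi(t)=|t|^p$, with $0\le p<1$ and $\varphi(0)=0$. Then $C\varphi$ is $\mu$-admissible exactly when $C\ge\kappa^{1-p}$.

To see this, let $t_0$ minimize $t^{p-1}+Lt/2$ over $t>0$, with minimum $b$. Then $\hat\varphi(t)=b|t|-\frac L2t^2$ for $|t|\le t_0$, and $\hat\varphi=\varphi$ elsewhere. This function is concave on $[0,\infty)$ and vanishes at $0$, so

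$$\hat\varphi(t)\le\kappa\hat\varphi(t/\kappa)\le\kappa^{1-p}|t|^p.$$

The middle function becomes convex after adding $\frac\mu2t^2$, which proves sufficiency. For necessity, apply (5) to the mixture with mass $\epsilon$ at $\kappa t_0$ and the rest at $0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\kappa t_0^p\le C\kappa^pt_0^p$.

**Penalties on singular values.** The level function also governs spectral penalties.

**Corollary 2** Let $\varphi$ be even on $\mathbb R$, and let $g(Y)=\sum_i\varphi(\sigma_i(Y))$ on $n\times n$ matrices with the Frobenius norm. For a matrix $u$, let $\pi_u$ be the empirical distribution of the $2n$ numbers $\pm\sigma_i(u)$. Then (12) holds when $O$ is the set of matrices with prescribed singular values and $\pi$ is their common distribution $\pi_u$. Theorem 4 holds for every symmetric $\pi$ with rational weights.

**Proof** Mirsky's inequality $\|Y-W\|\ge\|\sigma(Y)-\sigma(W)\|$ [22] gives

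$$e_{L'}g(W)=\sum_ie_{L'}\varphi(\sigma_i(W))\quad(L'>0),\qquad\hat g(Y)\le\sum_i\hat\varphi(\sigma_i(Y)).$$

Let $Y$ be the mean of a mixture $\Pi$ on $O$, and let $u\in O$. By convexity of the Ky Fan norms, $\sigma(Y)$ is weakly majorized by $\sigma(u)$. It is therefore the mean of a random signed permutation $a$ of $\sigma(u)$ [22].

Take an independent uniform index $I$ and a uniform sign $\epsilon$. The pair $(X,U)=(\epsilon\sigma_I(Y),\epsilon a_I)$ is allowed in (2), and

$$n\mathbb E|U-X|^2=\|u\|^2-\|Y\|^2=V(\Pi).$$

The proof of Theorem 2 now applies.

For Theorem 4, place $\xi$, $u$ and $w$ on the diagonal. The envelope identity gives (19). The Hoeffding bound is unchanged, because the norm of the diagonal is at most the Frobenius norm. ∎
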